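\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\E{{\rm E}}
\def\P{{\rm P}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\pen{{\rm pen}}
\def\X{\mathcal{X}}
\def\cL{\mathcal{L}}
\def\gcp{{\rm g}C_p}

\title{\Large\bf Optimal model selection for marginal structural models
with many treatments and unknown propensity scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the selection of a marginal structural model for $H$ treatments from $N$ subjects when $N/H$ is bounded, so that treatment-specific propensity scores cannot be estimated consistently.
For an arbitrary model of bounded propensity profiles, a known confounder distribution and unrestricted bounded outcomes, we characterize the oracle inequalities that are possible.
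The leading constant is determined exactly and the remainder up to logarithmic factors.
The optimum is always attained by a $C_p$-type criterion in which the weight of a subject depends on the confounders of all subjects who received the same treatment.
If such weights remove confounding while changing the importance of each treatment by a factor in $[1-\kappa,1+\kappa]$, the constant is $(1+\kappa)/(1-\kappa)$ for general families of models and $1/(1-\kappa^2)$ for nested ones.
A duality argument shows that no procedure improves on the best weights.
For $N=H^\alpha$ the optimal constant is a step function of $\alpha$, whose values solve polynomial approximation problems.
For $N$ proportional to $H$, log-linear and saturated propensity models admit the constant $1+\varepsilon$ at a cost of order $(\log N)/N$ per parameter.
\end{abstract}

\section{Introduction}\label{sec1}

A marginal structural model (\citealt{RobHB00}) describes the mean potential outcomes of many treatments by a few parameters.
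It is needed most when each treatment is received by only a handful of subjects, as with combinations of drugs or fine grids of doses.
The parameters are usually fitted after weighting by the inverse propensity score, and the regression form has to be chosen from the data.

For a concrete case, let $\theta_h$ be the mean potential outcome at the $h$-th of $H$ doses, and suppose that we choose the order of a polynomial for $\theta=(\theta_1,\ldots,\theta_H)$.
Let the probability of receiving dose $h$ be proportional to $\exp(\xi_h^\T z)$, where $z$ is a confounder and each dose has its own unknown coefficient $\xi_h$.
With $N$ subjects there are about $N/H$ observations for each $\xi_h$.
If this ratio is bounded, the propensity scores cannot be estimated consistently, however simple $\theta$ may be.
We ask for which $c$ and $r$ a selected fit $\hat f$ can nevertheless satisfy
\begin{align}
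\frac1H\sum_{h=1}^H(\hat f_h-\theta_h)^2\le c\times(\text{approximation error of the best model})+r.
\label{goal}
\end{align}
The constant $c$ measures how much worse the chosen model can be than the best one.

Information criteria for marginal structural models begin with \citet{Pla13}.
\citet{BabNin16} derived the correct $C_p$ penalty for a weighted and for an unweighted squared error.
A doubly robust criterion and a criterion of BIC type are given by \citet{BabNin21} and \citet{CheShp26}.
These results rest on known or consistently estimated nuisance functions.
The oracle inequality of \citet{LanSyr24} has a product of nuisance errors in its remainder, and that product does not vanish in our setting.
\citet{KimWan26} avoid the propensity score but assume a correct class for the outcome regression.
\citet{KraKO26} treat sparse estimation with many treatments.

We answer the question for every model of the treatment-specific propensity profiles.
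The starting point is the choice between two squared errors in \citet{BabNin16}.
We let the importance of each treatment in the squared error be any function of its unknown propensity score.
For suitable functions, confounding can be removed without estimating that score.
The main result is that this device is complete.
Every inequality \eqref{goal} that any procedure guarantees is also guaranteed by a weighted criterion, up to an arbitrarily small increase in $c$ and logarithmic factors in $r$.
The optimal $c$ can then be computed.
In the example above, suppose that $z$ is continuous, the prevalences of the doses lie in a known range with endpoint ratio $4$, and $N=H^\alpha$.
The best constant with $r\to0$ for general families of models is $\infty$ for $\alpha<1/2$, $16$ for $1/2<\alpha<2/3$, $3.43$ for $2/3<\alpha<3/4$, and $1$ for $\alpha=1$.

Several ingredients come from earlier work.
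\citet{Ede23} estimate a sum when the sampling probabilities are known only up to a factor.
They show that $L$-fold repetitions reduce the bias and that sample sizes of order $H^{1-1/L}$ are critical.
Thus the locations of our steps already appear in their problem, which has neither confounding nor model selection.
Polynomial substitutes for the inverse propensity score are used by \citet{LeeWei21} to bound average effects.
They are related to higher order influence functions (\citealt{RobLTV08}) and functional differencing (\citealt{Bon12}).
Chebyshev approximation and moment matching are used by \citet{WuYan19}, and moment matching for causal effects by \citet{Zen24}.
Our duality follows the idea of \citet{PolWu19}, who obtain rates for linear functionals.
Here the dual variable has to be turned into outcome-free weights without any loss in the leading constant.
That distribution shift amplifies approximation error is discussed by \citet{Amo24}, and a gap between the optimal constants of selection and unrestricted estimation is known for densities (\citealt{BouKM19}).

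Section \ref{sec2} gives the model and the weights.
Section \ref{sec3} derives the criterion, proves its optimality and evaluates the optimal constant.
Section \ref{sec4} treats three propensity models.
Section \ref{sec5} explains why the classical derivation of $C_p$ cannot be followed here, and lists limitations.

\section{Preliminary}\label{sec2}

\subsection{Model and assumptions}\label{sec2_1}

We observe $N$ independent copies $(z_i,t_i,y_i)$ of $(z,t,y)$.
The confounder $z$ takes values in any measurable space and has a known distribution $P$.
The treatment is $t\in\{0,1,\ldots,H\}$, and $y=y^{(t)}$, where the potential outcomes $y^{(h)}$ lie in $[-1,1]$.
We assume weak ignorability, $y^{(h)}\perp1_{\{t=h\}}\mid z$ (\citealt{Imb00}).
With $\mu_h(z)=\E[y\mid t=h,z]$, the targets are
\begin{align*}
\theta_h=\E[y^{(h)}]=\E[\mu_h(z)]\qquad(h=1,\ldots,H).
\end{align*}
Nothing else is assumed about the outcomes.

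We write the propensity scores as
\begin{align*}
\P(t=h\mid z)=x_h(z)/H,\qquad x_h\in\X\qquad(h=1,\ldots,H),
\end{align*}
and call $x_h$ the profile of treatment $h$.
The propensity model $\X$ is any given set of measurable functions with values in $(0,B]$.
Treatment $0$ is a reference arm that takes the remaining probability.
We put $\bar x=\E[x(z)]$ and $\lambda=N/H$, and assume $\lambda\le\lambda_0$ and $H\ge\max(5,\lambda_0)$ for a constant $\lambda_0$.
For lower bounds only, we also assume
\begin{align}
\text{$\X$ contains a profile $x^\circ$ with $\sup_zx^\circ(z)<1$.}
\label{room}
\end{align}

For $f\in\mathbb R^H$ let $\|f\|^2=H^{-1}\sum_hf_h^2$.
A candidate model $F_m$ is a nonempty intersection of $[-1,1]^H$ with an affine subspace of dimension $p_m$.
The case $p_m=0$ is a single fixed candidate.
The approximation error of $F_m$ is $R_m=\min_{f\in F_m}\|f-\theta\|^2$.
We consider a finite family of models with complexities $d_m\ge\max(p_m,1)$ such that $\sum_mH^{-d_m}\le1$.
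One may take $d_m=p_m$ for nested linear models, and $d_m=2p_m$ for all nonempty subsets of a set of linearly independent regressors.

A family is \emph{closed under merging} if for all $m$ and $m'$ there is $m''$ with $F_m\cup F_{m'}\subset F_{m''}$ and $d_{m''}\le d_m+d_{m'}$.
Both families just mentioned have this property.
Any family can be enlarged to have it: for each nonempty set $M$ of indices, take the affine hull of $\bigcup_{m\in M}F_m$ within the cube, with complexity $2\sum_{m\in M}d_m$.
The summability condition is kept because $\prod_m(1+H^{-2d_m})-1\le\exp(1/H)-1\le1$.

\subsection{Weighting method}\label{sec2_2}

A \emph{rule} is a measurable function $\omega(z;\Pi)$ of a point $z$ and a finite multiset $\Pi$ of points, bounded for each size of $\Pi$.
It gives a subject with $t_i\ne0$ the weight
\begin{align*}
W_i=\omega(z_i;\{z_j:j\ne i,\ t_j=t_i\}).
\end{align*}
The weights do not use the outcomes, and they may be negative.

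Let $\Pi_x$ be a Poisson process with intensity $\lambda x\,dP$, independent of $z\sim P$.
We repeatedly use Mecke's formula,
\begin{align}
\E\Big[\sum_{z'\in\Pi_x}\phi(z';\Pi_x\setminus z')\Big]=\lambda\E[x(z)\phi(z;\Pi_x)].
\label{mecke}
\end{align}
Define $\rho_x(z)=x(z)\E[\omega(z;\Pi_x)\mid z]$ and $w(x)=\E[\rho_x(z)]$.
Thus $\rho_x$ is the density of the weighted treatment group relative to $P$, and $w(x)$ is its total mass.
A rule is summarized by its \emph{distortion} $\sup_{x\in\X}|w(x)-1|$, its \emph{imbalance} $\eta$ and its second moment $V$, where
\begin{align*}
\eta=\sup_{x\in\X}\E|\rho_x(z)-w(x)|,\qquad
V=\sup_{x\in\X}\E\Big[\Big(\frac1\lambda\sum_{z'\in\Pi_x}|\omega(z';\Pi_x\setminus z')|\Big)^2\Big].
\end{align*}
We consider rules with $V<\infty$.
If the distortion is at most $\kappa<1$, then $V\ge(1-\kappa)^2$ by \eqref{mecke}.
For a known profile, $\X=\{x_0\}$, inverse probability weighting $\omega=1/x_0(z)$ has neither distortion nor imbalance.

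An important class of rules is the following.
A \emph{polynomial of degree $L-1$} is a function
\begin{align*}
Q(z;x)=\sum_{k=0}^{L-1}\int q_k(z,z_1,\ldots,z_k)\prod_{j=1}^kx(z_j)\,dP(z_j)
\end{align*}
with bounded measurable kernels $q_k$.
Products of polynomials are polynomials, and the degrees add.
The associated rule is
\begin{align*}
\omega(z;\Pi)=\sum_{k=0}^{L-1}\lambda^{-k}\sum q_k(z,z_1,\ldots,z_k),
\end{align*}
where the inner sum is over ordered $k$-tuples of distinct members of $\Pi$.
By \eqref{mecke} it has $\rho_x(z)=x(z)Q(z;x)$, so its distortion and imbalance do not depend on $N$ or $H$.
The size $K$ of $\Pi_x$ satisfies $\E[\{K(K-1)\cdots(K-l+1)\}^2]\le C\lambda^l$ for $l\le L$.
Hence
\begin{align}
V\le C\lambda^{-L},
\label{polyV}
\end{align}
with $C$ depending only on the kernels, $B$ and $\lambda_0$.\section{Proposed criterion and its optimality}\label{sec3}

\subsection{Mean squared errors for many treatments}\label{sec3_1}

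The goodness of fit of a value $u$ at treatment $h$ is
\begin{align*}
\ell_h(u)=\frac1\lambda\sum_{i:t_i=h}W_i(y_i-u)^2.
\end{align*}
For $\omega=1/x_0$ and $\omega=1$, the sum over $h$ is proportional to the goodness-of-fit term of the weighted and the unweighted criterion of \citet{BabNin16}, respectively.

Suppose for now that the sample size is Poisson with mean $N$.
The treatment groups are then independent.
For $f,g\in[-1,1]^H$, put
\begin{align*}
Y_h=\ell_h(f_h)-\ell_h(g_h)=\frac{f_h-g_h}{\lambda}\sum_{i:t_i=h}W_i(f_h+g_h-2y_i),
\end{align*}
and write $w_h=w(x_h)$.
Since $|\E[\rho_{x_h}\mu_h]-w_h\theta_h|\le\eta$, formula \eqref{mecke} and the definition of $V$ give
\begin{align}
\begin{split}
\big|\E[Y_h]-w_h\{(f_h-\theta_h)^2-(g_h-\theta_h)^2\}\big|&\le2\eta|f_h-g_h|,\\
\E[Y_h^2]&\le16V(f_h-g_h)^2.
\end{split}
\label{moments}
\end{align}
A balanced rule therefore compares candidates by $\|f-\theta\|_w^2=H^{-1}\sum_hw_h(f_h-\theta_h)^2$.
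The numbers $w_h$ are unknown, but this error is centered at the causal target $\theta$.
The rule $\omega=1$ has $\rho_x=x$, so it is not balanced when the assignment depends on $z$.

\subsection{Criterion and oracle inequality}\label{sec3_2}

Fix a rule with distortion at most $\kappa<1$, and a number $0<\delta\le(1-\kappa)/100$.
Let $F_m^\circ$ be a maximal $1/H$-separated subset of $F_m$ in the maximum norm.
By comparison of volumes it has at most $(1+4H)^{p_m}\le H^{2d_m}$ points.
Let $\psi$ denote truncation to $[-V/\delta,V/\delta]$, and put
\begin{align*}
Z(f,g)=\frac1H\sum_{h=1}^H\psi\{\ell_h(f_h)-\ell_h(g_h)\},\qquad
\pen_m=\frac{15Vd_m\log H}{\delta^2H}.
\end{align*}
We select $(\hat m,\hat f)$ by minimizing the group-weighted criterion
\begin{align*}
\gcp(m,f)=\pen_m+\max_{m',\,g\in F_{m'}^\circ}\{Z(f,g)-\pen_{m'}\}\qquad(f\in F_m^\circ).
\end{align*}
Without truncation this is the goodness of fit plus a penalty, up to an additive constant.
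The truncated min--max form is that of \citet{AudCat11}.
It allows us to use only the second moment $V$.

We now bound the error of $\hat f$.
By \eqref{moments}, truncation changes the mean of $Y_h$ by at most $\delta\E[Y_h^2]/V\le16\delta(f_h-g_h)^2$.
By Bernstein's inequality, with probability at least $1-2\exp(-\upsilon)$,
\begin{align*}
|Z(f,g)-\E Z(f,g)|\le\Big(\frac{32V\|f-g\|^2\upsilon}{H}\Big)^{1/2}+\frac{2V\upsilon}{\delta H}
\le8\delta\|f-g\|^2+\frac{3V\upsilon}{\delta H}.
\end{align*}
Also $2\eta\|f-g\|\le\delta\|f-g\|^2+\eta^2/\delta$.
Take $\upsilon=5(d_m+d_{m'})\log H$.
Then, simultaneously for all $m,m'$, $f\in F_m^\circ$ and $g\in F_{m'}^\circ$,
\begin{align}
\big|Z(f,g)-\|f-\theta\|_w^2+\|g-\theta\|_w^2\big|
\le25\delta\|f-g\|^2+\delta(\pen_m+\pen_{m'})+\eta^2/\delta,
\label{unif}
\end{align}
except with probability $2(\sum_mH^{-3d_m})^2\le2H^{-4}$.
The Poisson sample size equals $N$ with probability at least $1/(3\sqrt N)\ge1/(3H)$.
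Hence \eqref{unif} holds for the actual sample with probability at least $1-1/H$.
We work on this event.

Put $\cL(m,f)=\|f-\theta\|_w^2+\pen_m$, let $\cL^*$ be its minimum over the nets, and set $\delta'=50\delta/(1-\kappa)\le1/2$.
The right side of \eqref{unif} is at most $\delta'\{\cL(m,f)+\cL(m',g)\}+\eta^2/\delta$.
So the criterion at the minimizer of $\cL$ is at most $2\delta'\cL^*+\eta^2/\delta$.
At $(\hat m,\hat f)$ it is at least $(1-\delta')\cL(\hat m,\hat f)-(1+\delta')\cL^*-\eta^2/\delta$.
Consequently
\begin{align}
\cL(\hat m,\hat f)\le(1+8\delta')\cL^*+4\eta^2/\delta.
\label{basic}
\end{align}
Moving a point of a model to the nearest point of its net changes $\cL$ by at most $8/H$, which is smaller than every penalty.
Fix $m$ and $f\in F_m$, and write $u=\hat f-\theta$ and $v=f-\theta$.
Then \eqref{basic} yields
\begin{align}
(1-\kappa)\|u\|^2\le(1+8\delta')\{(1+\kappa)\|v\|^2+2\pen_m\}+4\eta^2/\delta.
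\label{sel}
\end{align}

Next let the family be closed under merging, and put $\gamma=\sqrt{\delta'}$.
The point $(1-\gamma)\hat f+\gamma f$ lies in a model with penalty at most $\pen_{\hat m}+\pen_m$.
We therefore have two bounds,
\begin{align*}
\cL^*\le\|u-\gamma(u-v)\|_w^2+\pen_{\hat m}+2\pen_m,\qquad \cL^*\le2\|v\|^2+2\pen_m.
\end{align*}
In \eqref{basic}, use the first for $\cL^*$ and the second for $8\delta'\cL^*$.
Expanding the square and dividing by $\gamma$ gives
\begin{align*}
\frac2H\sum_hw_hu_h(u_h-v_h)\le4\gamma\|u\|^2+20\gamma\|v\|^2+C(\pen_m+\eta^2),
\end{align*}
where $C$ depends only on $\delta$ and $\kappa$.
On the other hand,
\begin{align*}
v_h^2+2w_hu_h(u_h-v_h)-(1-\kappa^2)u_h^2=(v_h-w_hu_h)^2+\{\kappa^2-(1-w_h)^2\}u_h^2\ge0,
\end{align*}
which is a form of the Kantorovich inequality for inexact weights (compare \citealt{Tuk48}).
Combining the last two displays,
\begin{align}
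(1-\kappa^2-4\gamma)\|u\|^2\le(1+20\gamma)\|v\|^2+C(\pen_m+\eta^2).
\label{mer}
\end{align}
Taking $\delta$ small in \eqref{sel} and \eqref{mer} proves the following theorem.

\begin{theorem}\label{th1}
Let $0\le\kappa<1$ and $\varepsilon>0$.
There are $\delta$ and $C$, depending only on $\kappa$ and $\varepsilon$, with the following property.
For every rule with distortion at most $\kappa$, with probability at least $1-1/H$,
\begin{align*}
\|\hat f-\theta\|^2\le\min_m\Big\{(c+\varepsilon)R_m+C\Big(\eta^2+\frac{Vd_m\log H}{H}\Big)\Big\}.
\end{align*}
Here $c=(1+\kappa)/(1-\kappa)$ for any family of models, and $c=1/(1-\kappa^2)$ for a family closed under merging.
\end{theorem}

The bound also holds in expectation after enlarging $C$, because the loss is at most $4$.
The best remainder it offers at complexity $d$ is, apart from the logarithm,
\begin{align*}
\Psi(\kappa,d)=\inf\{\eta^2+Vd/H:\text{rules with distortion at most }\kappa\},
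\end{align*}
with $\inf\emptyset=\infty$.
This is the value of a convex program that does not involve the outcomes.

\subsection{Optimality among all procedures}\label{sec3_3}

A general procedure may pool treatments in any way and may be nonlinear in the outcomes.
We show that it gains nothing by doing so.
The key step is an alternative for a single treatment: either there is a prior that hides the sign of $\theta$, or there is a good rule.

For $x\in\X$ and measurable $\mu$ with $|\mu|\le1$, attach to each point $z_i$ of $\Pi_x$ an independent outcome $y_i\in\{-1,1\}$ with mean $\mu(z_i)$.
Call the resulting law $\P_{x,\mu}$, let $K$ be the number of points, and put $\vartheta=\E[\mu(z)]$.
For a finitely supported prior $G$ on $(x,\mu)$, let $m_1$ and $m_2$ be the prior means of $\vartheta$ and $\vartheta^2$.
Let $\pi$ be the density of $\int\P_{x,\mu}\,dG$ with respect to $\P_{B,0}$, the law for $x\equiv B$ and $\mu\equiv0$.
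Let $\pi^-$ be the corresponding density when $\mu$ is replaced by $-\mu$.

Fix an integer $L\ge1$.
Let $\mathcal T$ be the set of statistics $T$ with $|T|\le1$ that vanish on $\{K>L\}$ and change sign when all outcomes change sign.
Pointwise maximization gives
\begin{align*}
\Delta(G):=\max_{T\in\mathcal T}\E_G[2T-T^2]=\frac12\int_{\{K\le L\}}\frac{(\pi-\pi^-)^2}{\pi+\pi^-}\,d\P_{B,0}.
\end{align*}
In particular,
\begin{align}
\int\big(\sqrt\pi-\sqrt{\pi^-}\big)^2d\P_{B,0}\le2\Delta(G)+\frac{2(B\lambda)^{L+1}}{(L+1)!}.
\label{hell}
\end{align}

Let $0<\kappa'<1$, $0<s<1$ and $\zeta>0$.
Put $\beta=\zeta\kappa'/s^2$ and $\Phi(G)=2sm_1-\kappa'(s^2+m_2)$, and consider
\begin{align*}
(G,T)\mapsto\E_G[2T-T^2]-\beta\Phi(G).
\end{align*}
The set $\mathcal T$ is convex and weakly compact in $L^2(\P_{B,0})$.
The densities are bounded on $\{K\le L\}$, so the function is concave and weakly upper semicontinuous in $T$.
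It is affine in $G$.
Under these conditions $\inf_G\max_T=\max_T\inf_G$ (\citealt{Fan53}).

If the common value is negative, some $G$ has $0\le\Delta(G)<\beta\Phi(G)$.
Since $\Phi(G)\le s^2/\kappa'$, this prior has $\Phi(G)>0$ and $\Delta(G)\le\zeta$.

Otherwise there is $T\in\mathcal T$ such that $\E_{x,\mu}[2T-T^2]\ge\beta\{2s\vartheta-\kappa'(s^2+\vartheta^2)\}$ for every $(x,\mu)$.
Apply this to $\mu$, to $-\mu$ and to $0$.
The statistic $U=T/(\beta s)$ then satisfies
\begin{align}
|\E_{x,\mu}[U]-\vartheta|\le\frac{\kappa'(s^2+\vartheta^2)}{2s},\qquad\E_{x,0}[U^2]\le\frac{s^2}{\zeta}.
\label{dual}
\end{align}
We turn $U$ into a rule by keeping the part that is linear in the outcomes:
\begin{align*}
\omega(z_i;\{z_j:j\ne i\})=\lambda\,\E_0[Uy_i\mid z_1,\ldots,z_K],
\end{align*}
where $\E_0$ averages over independent symmetric signs.
The Cauchy--Schwarz and Bessel inequalities give $V\le L\sup_x\E_{x,0}[U^2]\le Ls^2/\zeta$.
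For fixed $(x,\mu)$, the function $a\mapsto\E_{x,a\mu}[U]$ is an odd polynomial of degree at most $L$ on $[-1,1]$.
By \eqref{mecke}, its derivative at $0$ is $\E[\rho_x(z)\mu(z)]$.
We bound this derivative in two directions by Markov's inequality, which states that $\sup|g'|\le L^2\sup|g|$ on $[-1,1]$ for every polynomial $g$ of degree at most $L$.

First let $\mu=\{{\rm sgn}(\rho_x-w(x))-\E[{\rm sgn}(\rho_x-w(x))]\}/2$.
Then $\vartheta=0$, so the polynomial is bounded by $s/2$ by \eqref{dual}.
Hence
\begin{align*}
\E|\rho_x-w(x)|=2\E[\rho_x\mu]\le L^2s.
\end{align*}
Second let $\mu\equiv1$ and $g(a)=\E_{x,a}[U]-a$.
Then $g(0)=g''(0)=0$ and $g'(0)=w(x)-1$, while \eqref{dual} gives $|g(s)|\le\kappa's$ and $\sup|g|\le1/s$.
By Taylor's formula,
\begin{align*}
|w(x)-1|\le|g(s)|/s+s^2\sup|g'''|\le\kappa'+L^6s.
\end{align*}
We have proved the following lemma.

\begin{lemma}\label{lem1}
At least one of the following holds.
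\begin{itemize}
\item[(a)] Some finitely supported prior has $2sm_1\ge\kappa'(s^2+m_2)$ and $\Delta(G)\le\zeta$.
\item[(b)] Some rule has distortion at most $\kappa'+L^6s$, imbalance $\eta\le L^2s$, and $V\le Ls^2/\zeta$.
\end{itemize}
\end{lemma}

Let $L_*$ be the smallest positive integer $L$ with $H(B\lambda)^{L+1}\le(L+1)!$.
Then $L_*=O(\log H)$, and $L_*$ is bounded if $N\le H^\alpha$ for a fixed $\alpha<1$.
Giving many treatments independent draws from the prior in (a) leads to the main theorem.
The details are in the Appendix.

\begin{theorem}\label{th2}
Assume \eqref{room}, and let $0<\kappa<1$ and $c\ge1$.
There is $c_0>0$, depending only on $\kappa$, $c$, $B$, $\lambda_0$ and $\sup x^\circ$, such that the following hold for $1\le p\le c_0H$, with
\begin{align*}
r_p=c_0L_*^{-12}\min\{1,\Psi(\kappa,p)\}.
\end{align*}
\begin{itemize}
\item[(i)] If $c<(1+\kappa)/(1-\kappa)$, there are two fixed candidates $f^+$ and $f^-$ such that every procedure choosing one of them satisfies, under some distribution of Section \ref{sec2_1},
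\begin{align*}
\P\Big(\|\hat f-\theta\|^2\ge c\min_\pm\|f^\pm-\theta\|^2+r_1\Big)\ge\frac13.
\end{align*}
\item[(ii)] If $c<1/(1-\kappa^2)$, there is a linear model $F$ of dimension $p$ such that every estimator with values in $F$ satisfies, under some distribution of Section \ref{sec2_1},
\begin{align*}
\E\|\hat f-\theta\|^2\ge c\min_{f\in F}\|f-\theta\|^2+r_p.
\end{align*}
If $\lambda\le c_0$, this holds for every estimator with values in $\mathbb R^H$.
\end{itemize}
\end{theorem}

Theorems \ref{th1} and \ref{th2} describe the same boundary.
Just above either constant, the remainder $\min\{1,\Psi\}$ is sufficient up to a logarithm.
Just below it, that remainder is necessary up to a power of a logarithm.
No convexity, smoothness or finite dimension of $\X$ is required.

\subsection{Evaluation of the optimal constant}\label{sec3_4}

Define
\begin{align*}
\kappa_L=\lim_{\eta\downarrow0}\ \inf\{\text{distortion of }Q:Q\text{ has degree }L-1\text{ and imbalance at most }\eta\}.
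\end{align*}
This number depends only on $\X$ and $P$, and the choice $Q=0$ shows that $\kappa_L\le1$.
If $\kappa>\kappa_L$, then \eqref{polyV} gives, for every $\eta>0$,
\begin{align}
\Psi(\kappa,d)\le\eta^2+C_\eta\,dH^{L-1}/N^L.
\label{up}
\end{align}

Conversely, every rule is close to a polynomial unless its $V$ is large.
To see this, write
\begin{align*}
\E[\omega(z;\Pi_x)\mid z]&=\exp(-\lambda\bar x)\sum_{k\ge0}A_k(z;x),\\
A_k(z;x)&=\frac{\lambda^k}{k!}\int\omega(z;\{z_1,\ldots,z_k\})\prod_{j=1}^kx(z_j)\,dP(z_j).
\end{align*}
Discard the terms with $k\ge L$.
In the $k$-th remaining term, replace the exponential by its Taylor polynomial of degree $L-1-k$.
The result is a polynomial $Q$ of degree $L-1$.
Let $\Omega$ be the nonnegative variable whose second moment defines $V$.
By \eqref{mecke}, the Cauchy--Schwarz inequality and $\P(K\ge j)\le(B\lambda)^j$,
\begin{align*}
\E|\rho_x-xQ|&\le\E[\Omega1_{\{K>L\}}]+\sum_{k<L}\exp(B\lambda)(B\lambda)^{L-k}\E[\Omega1_{\{K=k+1\}}]\\
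&\le C(V\lambda^{L+1})^{1/2}=:\varrho.
\end{align*}
If the rule has distortion at most $\kappa$, then $Q$ has distortion at most $\kappa+\varrho$ and imbalance at most $\eta+2\varrho$.
For $\kappa<\kappa_L$, the definition of $\kappa_L$ forces $\max(\eta,\varrho)$ to exceed a positive constant.
Thus, for some $c'>0$ not depending on $N$, $H$ or $d$,
\begin{align}
\Psi(\kappa,d)\ge c'\min\{1,\,dH^L/N^{L+1}\}\qquad(\kappa<\kappa_L).
\label{down}
\end{align}

Finally, suppose that $\X$ is totally bounded in $L^1(P)$ and that all profiles are at least $a>0$.
For any $\varepsilon\in(0,1)$ there is a finite partition whose cell averages $\tilde x$ satisfy $\E|x-\tilde x|\le\varepsilon$ for all $x\in\X$.
Choose a real polynomial $g$ with $|ug(u)-1|\le\varepsilon$ on $[a,B]$.
Then $Q(z;x)=g(\tilde x(z))$ is a polynomial with $\E|xQ-1|\le(1+2/a)\varepsilon$.
So distortion and imbalance can both be made arbitrarily small at a finite degree.

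Now let $H\to\infty$ with $\X$ and $P$ fixed.
Call $c\ge1$ \emph{attainable} if, for every sequence of families with bounded complexities, there are procedures such that
\begin{align*}
\P\big(\|\hat f-\theta\|^2>c\min_mR_m+\varepsilon\big)\to0
\end{align*}
for each $\varepsilon>0$, uniformly over the distributions of Section \ref{sec2_1}.
Let $c_{\rm sel}$ be the infimum of the attainable constants when $\hat f$ must belong to one of the models.
Let $c_{\rm all}$ be the infimum when $\hat f$ is unrestricted.

For $N=H^{\alpha+o(1)}$ we have $H^{L-1}/N^L=H^{L(1-\alpha)-1+o(1)}$.
Upper bounds for $c_{\rm sel}$ and $c_{\rm all}$ follow from Theorem \ref{th1} and \eqref{up}, by letting $\eta$ decrease slowly; for $c_{\rm all}$ we first close the family under merging.
When $\alpha=1$, every fixed degree is affordable, and we use the polynomials $g(\tilde x)$.
Lower bounds follow from Theorem \ref{th2} and \eqref{down}.
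The bound in expectation in part (ii) suffices for this, because $\hat f$ may be truncated to the cube.
We obtain the following theorem.

\begin{theorem}\label{th3}
Assume \eqref{room}, and let $\log N/\log H\to\alpha$.
If $1-1/L<\alpha<1-1/(L+1)$ for an integer $L\ge1$, then
\begin{align*}
c_{\rm sel}=\frac{1+\kappa_L}{1-\kappa_L},\qquad c_{\rm all}=\frac1{1-\kappa_L^2},
\end{align*}
both being infinite when $\kappa_L=1$.
If $\alpha=1$, and $\X$ is totally bounded in $L^1(P)$ and bounded away from zero, then $c_{\rm sel}=c_{\rm all}=1$.
\end{theorem}

When $\kappa_L=1$, even a correct one-parameter model need not be uniformly consistently estimable with any finite sensitivity to misspecification.
When $0<\kappa_L<1$, allowing merged models strictly improves on choosing among the original ones.

\section{Examples}\label{sec4}

\subsection{Setup}\label{sec4_1}

Let $0<a<b$, and define $\tau>0$ by $\cosh\tau=(b+a)/(b-a)$.
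We consider three propensity models.
\begin{itemize}
\item[(a)] \emph{Unknown prevalence.}
The profiles are $ux_0(z)$ with $u\in[a,b]$, where $x_0$ is known, bounded, bounded away from zero, and has mean one.
\item[(b)] \emph{Log-linear assignment.}
The profiles are $ug_\xi(z)$ with $u\in[a,b]$, where $g_\xi(z)=\exp(\xi^\T z)/\E[\exp(\xi^\T z)]$ and $\xi$ ranges over a compact set $\Xi$ with at least two points.
The confounder is a bounded vector with a Lebesgue density that is bounded away from zero on some ball.
\item[(c)] \emph{Saturated assignment.}
The confounder takes $D$ values, each with positive probability, and $\X=[a,b]^D$.
\end{itemize}
Model (b) resembles the multinomial logit model in the simulations of \citet{BabNin16}.
The reference arm takes the place of their common normalizing factor.

\subsection{Results}\label{sec4_2}

In each model, balance forces $w$ to be divisible by a certain monomial.
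What remains is to approximate the constant $1$ under this restriction.
The calculations are in the Appendix.

\begin{theorem}\label{th4}
\begin{itemize}
\item[(a)] For unknown prevalence, $\kappa_L=1/\cosh(L\tau)$.
The constants in Theorem \ref{th3} are
\begin{align*}
c_{\rm sel}=\coth^2(L\tau/2),\qquad c_{\rm all}=\coth^2(L\tau).
\end{align*}
\item[(b)] For log-linear assignment, $\kappa_L=\min\max_{u\in[a,b]}|1-w(u)|$, the minimum being over real polynomials $w$ of degree at most $L$ that are divisible by $u^2$.
In particular, $\kappa_1=1$ and $\kappa_2=(b^2-a^2)/(b^2+a^2)$.
\item[(c)] For saturated assignment, $\kappa_L=\min\max_{x\in[a,b]^D}|1-w(x)|$, the minimum being over real polynomials $w$ of total degree at most $L$ that are divisible by $x(1)\cdots x(D)$.
In particular, $\kappa_L=1$ for $L<D$, $\kappa_D=(b^D-a^D)/(b^D+a^D)$, and $\kappa_L^{1/L}\to\exp(-\tau)$.
\end{itemize}
In all three models, for every $\kappa>0$ there is a polynomial with distortion at most $\kappa$ and imbalance exactly zero.
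\end{theorem}

The last assertion covers $N/H$ bounded away from zero and infinity.
By Theorem \ref{th1} and \eqref{polyV}, the criterion then satisfies
\begin{align}
\|\hat f-\theta\|^2\le\min_m\Big\{(1+\varepsilon)R_m+C_\varepsilon\frac{d_m\log N}{N}\Big\}
\label{fast}
\end{align}
with probability at least $1-1/H$, although no propensity score can be estimated consistently.

Table \ref{tab1} lists the constants for smaller samples.
In model (b) they do not depend on the dimension of $z$, and pairs of subjects with a common treatment already give a finite constant.
A confounder with $D$ categories requires groups of $D$ subjects.

\begin{table}[t]
\caption{Optimal leading constants for $N=H^\alpha$ and $b/a=4$, under \eqref{room}, calculated from Theorems \ref{th3} and \ref{th4}.}
\label{tab1}
\begin{center}
\begin{tabular}{ccccccc}
&\multicolumn{2}{c}{(a)}&\multicolumn{2}{c}{(b)}&\multicolumn{2}{c}{(c), $D=3$}\\
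&$c_{\rm sel}$&$c_{\rm all}$&$c_{\rm sel}$&$c_{\rm all}$&$c_{\rm sel}$&$c_{\rm all}$\\[3pt]
$0<\alpha<1/2$&4&1.563&$\infty$&$\infty$&$\infty$&$\infty$\\
$1/2<\alpha<2/3$&1.563&1.051&16&4.516&$\infty$&$\infty$\\
$2/3<\alpha<3/4$&1.160&1.006&3.43&1.430&64&16.504\\
$\alpha=1$&1&1&1&1&1&1
\end{tabular}
\end{center}
\end{table}

\section{Discussion}\label{sec5}

\subsection{Estimation of the risk function}\label{sec5_1}

The classical derivation of $C_p$ estimates the squared error itself, up to a term common to all candidates.
That route cannot lead to \eqref{fast}.
Already in model (a), under \eqref{room}, the difference between the errors of two fixed candidates cannot be estimated at any polynomial rate.

Let $u_0,\ldots,u_L$ be the extreme points of the Chebyshev polynomial of degree $L$ on $[a,b]$.
Let $v_j$ be the value at $0$ of the $j$-th Lagrange basis polynomial for these points.
Then $\sum_jv_j=1$ and $\sum_jv_ju_j^k=0$ for $1\le k\le L$.
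The signs of the $v_j$ alternate, so interpolating the Chebyshev polynomial gives $\sum_j|v_j|=\cosh(L\tau)$.
Let $G$ put mass $|v_j|/\cosh(L\tau)$ on $x=u_jx_0$, $\mu\equiv{\rm sgn}(v_j)$.
Then $m_1=1/\cosh(L\tau)$, and the total variation distance between $\pi$ and $\pi^-$ is
\begin{align*}
\sum_{k\ge1}\Big|\E_G\Big[\mu\exp(-\lambda u)\frac{(\lambda u)^k}{k!}\Big]\Big|\le\sum_{n>L}\frac{(2\lambda b)^n}{n!}.
\end{align*}
For $L=\lceil2\log H/\log\log H\rceil$ this is $o(1/H)$, while $m_1=H^{-o(1)}$.

Use this prior in the construction of Appendix A.1 with $p=1$.
The sign $\sigma_1$ then cannot be tested with vanishing error.
Yet the errors of the candidates $-1_S$ and $1_S$ differ by $4\sigma_1(|S|/H)\{m_1+O_{\rm P}(H^{-1/2})\}$, where $|S|$ is proportional to $H$.
This proves the claim.
The bound \eqref{fast} is possible because a distortion of $w$ causes an error proportional to the loss, and this error is small for good candidates.

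\subsection{Limitations}\label{sec5_2}

The results determine statistical limits, and we do not study computation or small-sample performance.
Negative weights make the goodness-of-fit term nonconvex, and the constants in the penalty are conservative.
The lower bounds concern the least favorable candidate models.
The logarithmic gap between the remainders in Theorems \ref{th1} and \ref{th2} is left open, as is the case of unbounded $N/H$.

We have taken $P$ as known.
This strengthens the lower bounds but restricts the upper bounds.
In model (c) the restriction is easily removed.
The kernels involve $P$ only through the reciprocals of the $D$ cell probabilities.
Estimating these from half of the sample adds $O_{\rm P}(N^{-1/2})$ to the distortion and the imbalance, and hence $O_{\rm P}(1/N)$ to the remainder.

\section*{Appendix}

\subsection*{A.1\quad Proof of Theorem \ref{th2}}

\emph{Choice of the prior.}
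For (i) we take $p=1$.
Choose $\kappa'\in(0,\kappa)$ such that the assumed strict inequality for $c$ holds with $\kappa'$ in place of $\kappa$.
Choose $0<\delta\le1/24$, in case (ii) so small that $1-5\delta>c(1-\kappa'^2)$.
A constant $\gamma\in(0,\delta^2]$ is fixed below.
Put $J=\lfloor\gamma H/p\rfloor$.
For small $c_0$ we have $J\ge9/\delta^2$ and $pJ\ge\gamma H/2$.

Apply Lemma \ref{lem1} with
\begin{align*}
L=L_*,\qquad\zeta=\delta^2/J,\qquad s^2=c_1L_*^{-12}\min\{1,\Psi(\kappa,p)\},
\end{align*}
where $c_1=\min\{(\kappa-\kappa')^2,\delta^2/4\}$.
Here $s>0$ because $\Psi(\kappa,p)\ge(1-\kappa)^2p/H$.
Alternative (b) would give a rule with distortion at most $\kappa$ and
\begin{align*}
\eta^2+Vp/H\le2L_*^4s^2/\delta^2<\Psi(\kappa,p),
\end{align*}
which is impossible.
So there is a prior $G$ as in (a), and it satisfies
\begin{align}
2sm_1\ge\kappa'(s^2+m_2),\qquad m_1^2\ge\kappa'^2m_2,\qquad m_2\ge m_1^2\ge\kappa'^2s^2/4.
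\label{prior}
\end{align}

Take disjoint sets $S_1,\ldots,S_p$ of $J$ treatments each, with union $S$.
Draw independent symmetric signs $\sigma_j$ and independent pairs $(x_h,\nu_h)\sim G$ for $h\in S$.
A treatment $h\in S_j$ has profile $x_h$ and outcomes in $\{-1,1\}$ with mean $\sigma_j\nu_h(z)$.
Thus $\theta_h=\sigma_j\vartheta_h$, where $\vartheta_h=\int\nu_h\,dP$.
Every other treatment $h\ge1$ has profile $x^\circ$.
These treatments and treatment $0$ have symmetric outcomes in $\{-1,1\}$.
For small $\gamma$, treatment $0$ has probability at least $(1-\sup x^\circ)/2$ at every $z$.

\emph{Reduction to independent groups.}
Let $\Lambda$ be the law of one subject given $t\notin S$.
It depends on the parameters only through $X=H^{-1}\sum_{h\in S}x_h$.
Let $\Lambda_0$ be the same law with $X$ replaced by its prior mean $X_0$.
The probability of treatment $0$ is bounded below, so the Hellinger distance between $\Lambda$ and $\Lambda_0$ is at most $C\|X-X_0\|_{L^2(P)}$.

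Consider ideal data consisting of independent groups with laws $\P_{x_h,\sigma_j\nu_h}$ for $h\in S_j$, $1\le j\le p$.
Pool them, fill up to size $N$ with draws from $\Lambda_0$ (or truncate to size $N$), and shuffle.
This operation does not use the parameters.
In the real sample, the number of subjects with $t\in S$ is binomial with a success probability at most $B\gamma$.
In the ideal data it is Poisson with the same mean.
The total variation distance between these two laws is at most the success probability (\citealt{BarHal84}).
Given their number, these subjects have the same law in both experiments.
Hence, given the parameters, the real and the constructed samples are within
\begin{align*}
B\gamma+C\sqrt N\,\|X-X_0\|_{L^2(P)}
\end{align*}
in total variation.
The prior mean of $\|X-X_0\|_{L^2(P)}^2$ is at most $B^2\gamma/H$.
This remains true conditionally on the signs and on any one pair $(x_h,\nu_h)$.
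Fix $\gamma$ so small that $B\gamma+CB\sqrt{\lambda_0\gamma}\le\delta$.

By \eqref{hell}, the definition of $L_*$ and subadditivity of the squared Hellinger distance, the laws of the ideal data given $\sigma_j=1$ and $\sigma_j=-1$ are within $(2J\zeta+2J/H)^{1/2}\le2\delta$ in total variation.
For the real sample we conclude the following.
\begin{itemize}
\item[(T1)] The laws given $\sigma_j=1$ and $\sigma_j=-1$ are within $4\delta$.
\item[(T2)] If we also condition on $(x_h,\nu_h)$ for one $h\in S_j$, they are within $4\delta+B\lambda$.
\end{itemize}
The extra term in (T2) bounds the probability that ideal group $h$ is nonempty.

\emph{Part (i).}
Take $f^\pm=\pm s1_S$.
By (T1), any procedure chooses the sign $-\sigma_1$ with probability at least $1/2-2\delta$.
On that event,
\begin{align*}
\|\hat f-\theta\|^2-c\min_\pm\|f^\pm-\theta\|^2\ge\frac1H\sum_{h\in S}\chi_h,\qquad
\chi_h=(\vartheta_h+s)^2-c(\vartheta_h-s)^2.
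\end{align*}
Put $c_2=(1+\kappa')-c(1-\kappa')>0$.
By \eqref{prior}, $\E[\chi_h]\ge c_2(s^2+m_2)$.
Since $|\chi_h|\le2c(s^2+\vartheta_h^2)\le4c$, we also have $\E[\chi_h^2]\le8c^2(s^2+m_2)$.
Chebyshev's inequality gives
\begin{align*}
\P\Big(\sum_{h\in S}\chi_h<\frac{c_2Js^2}2\Big)\le\frac{32c^2}{c_2^2Js^2}.
\end{align*}
If the right side is at most $1/12$, the excess loss is at least $c_2\gamma s^2/4$ with probability at least $1/3$ under the prior.
The same then holds for some value of the parameters.

If the right side exceeds $1/12$, then $s^2\le C/H$, and it suffices to obtain an excess loss of order $1/H$.
Give all treatments the profile $x^\circ$, and let $\mu_1\equiv\pm s_0$ and $\mu_h\equiv0$ for $h\ne1$, where $s_0=\min\{1,1/(3B\lambda_0)\}$.
Take the two resulting values of $\theta$ as the candidates.
The two laws are within $B\lambda s_0\le1/3$ in total variation.
Under one of them, the loss is $4s_0^2/H$ with probability at least $1/3$, while the approximation error is zero.

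\emph{Part (ii).}
Let $F=\{\sum_j\beta_j1_{S_j}:|\beta_j|\le1\}$.
Taking $\beta_j=\sigma_jm_1$ and using \eqref{prior}, the prior mean of the approximation error is at most $(pJ/H)(1-\kappa'^2)m_2$.
We claim that the prior mean of the risk is at least $(pJ/H)(1-5\delta)m_2$.
By the choice of $\delta$ and the last inequality in \eqref{prior}, this proves (ii).

We use the two-point bound: if the data laws given a symmetric sign $\sigma=\pm1$ are within $\epsilon$ in total variation, every statistic $\hat u$ has $\E[(\hat u-\sigma u)^2]\ge(1-\epsilon)u^2$.

If $B\lambda\le\delta$, apply this bound conditionally on $(x_h,\nu_h)$.
By (T2), $\E[(\hat f_h-\theta_h)^2]\ge(1-5\delta)m_2$ for each $h\in S$ and every estimator.

For general $\lambda$, let $\hat f=\sum_j\hat\beta_j1_{S_j}$, and let $\bar\theta_j$ be the average of $\theta_h$ over $S_j$.
The expected loss per treatment in $S_j$ is $m_2-\E[\bar\theta_j^2]+\E[(\hat\beta_j-\bar\theta_j)^2]$.
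We have $\E[(\bar\theta_j-\sigma_jm_1)^2]\le m_2/J$ and $\E[\bar\theta_j^2]\le m_1^2+m_2/J$.
By (T1), $\E[(\hat\beta_j-\sigma_jm_1)^2]\ge(1-4\delta)m_1^2$.
The triangle inequality in $L^2$ then gives
\begin{align*}
\E[(\hat\beta_j-\bar\theta_j)^2]\ge(1-4\delta)m_1^2-2m_2/\sqrt J.
\end{align*}
So the expected loss per treatment is at least $(1-4\delta-3/\sqrt J)m_2\ge(1-5\delta)m_2$. \qed

\subsection*{A.2\quad Proof of Theorem \ref{th4}}

\emph{Model (a).}
For $Q$ of degree $L-1$, the mass $w(ux_0)$ is a real polynomial in $u$ of degree at most $L$ that vanishes at $0$.
Conversely, every such polynomial $ug(u)$ is obtained with zero imbalance from $Q=g(\bar x)/x_0(z)$.
By Chebyshev's extremal property, the smallest maximum modulus on $[a,b]$ of a polynomial of degree at most $L$ with value $1$ at $0$ is $1/\cosh(L\tau)$.

\emph{Model (b), lower bound.}
For fixed $\xi$, the function $\rho_{ug_\xi}-w(ug_\xi)$ is an $L^1(P)$-valued polynomial in $u$ of degree at most $L$, with norm at most $\eta$ on $[a,b]$.
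By interpolation its coefficients have norms at most $C\eta$, where $C$ does not depend on the kernels.
The coefficient of $u$ is $g_\xi q_0-k_\xi$, with $k_\xi=\E[g_\xi q_0]$.
Thus $\E|q_0-k_\xi/g_\xi|\le C\eta$.
Fix two distinct points $\xi,\xi'\in\Xi$.
The functions $1/g_\xi$ and $1/g_{\xi'}$ are linearly independent, so $|k_\xi|\le C\eta$.
Hence $w(ug_\xi)$ is within $C\eta$ of a polynomial divisible by $u^2$.
Now let $\eta\to0$.

\emph{Model (b), upper bound.}
The functions $\xi\mapsto\E[\phi(z)g_\xi(z)]$ with bounded $\phi$ are dense in $C(\Xi)$.
Indeed, a signed measure annihilating them yields a compactly supported measure whose Laplace transform vanishes on a set of positive Lebesgue measure, and such a measure is zero.
Partition the range of $z$ into finitely many small cells, and on each cell approximate $\xi\mapsto1/g_\xi(z)$.
This gives a bounded kernel $q$ such that $g_\xi(z)\int q(z,z')g_\xi(z')\,dP(z')$ is uniformly as close to $1$ as we wish.
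For a real polynomial $g$ of degree at most $L-2$, take
\begin{align*}
Q(z;x)=g(\bar x)\int q(z,z')x(z')\,dP(z').
\end{align*}
It has degree $L-1$, and $\rho_{ug_\xi}$ is uniformly close to $u^2g(u)$.

\emph{Model (c).}
Here $\rho_x(z)=x(z)Q(z;x)$, where each $Q(z;\cdot)$ is an arbitrary real polynomial of total degree at most $L-1$ in $D$ variables.
Along a sequence with bounded distortion and $\eta\to0$, the polynomials $\rho_x(z)$ are bounded on the cube, so a subsequence converges.
In the limit they all equal $w$, which is therefore divisible by every $x(z)$.
Conversely, such a $w$ is realized with zero imbalance by $Q(z;x)=w(x)/x(z)$.
This proves the formula, and the values for $L\le D$ follow.

Restriction to the diagonal of the cube gives $\kappa_L\ge1/\cosh(L\tau)$.
For the reverse bound, the Chebyshev coefficients of $1/u$ on $[a,b]$ are $O(\exp(-k\tau))$, because
\begin{align*}
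\frac{\sinh\tau}{\cosh\tau-\cos\varphi}=1+2\sum_{k\ge1}\exp(-k\tau)\cos k\varphi.
\end{align*}
Truncate the product expansion of $1/\{x(1)\cdots x(D)\}$ at total degree $L-D$, and multiply by $x(1)\cdots x(D)$.
This gives $\kappa_L\le CL^{D-1}\exp(-L\tau)$.

\emph{Zero imbalance.}
Only model (b) remains.
The construction uses the sufficient statistic of the assignment model, in the spirit of \citet{Ros87}.
Translate $z$ so that its density is bounded away from zero on a ball centered at $0$.
For large $k$, the density $\varpi$ of $z_1+\cdots+z_k$ is bounded away from zero on the centered ball of radius $1+\sup|z|$.
The kernel
\begin{align*}
q_k(z,z_1,\ldots,z_k)=1_{\{|z+z_1+\cdots+z_k|\le1\}}/\varpi(z_1+\cdots+z_k)
\end{align*}
is therefore bounded.
For $x=ug_\xi$, the corresponding polynomial $Q_0$ satisfies
\begin{align*}
x(z)Q_0(z;x)=\Big(\frac{u}{\E[\exp(\xi^\T z_1)]}\Big)^{k+1}\int_{|v|\le1}\exp(\xi^\T v)\,dv=:w_0(x).
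\end{align*}
This does not depend on $z$, and it lies in a compact subinterval of $(0,\infty)$.
Moreover $w_0(x)=\E[x(z)Q_0(z;x)]$ is itself a polynomial in $x$.
Choose a real polynomial $g$ with $|vg(v)-1|\le\kappa$ on that interval.
Then $Q=g(w_0)Q_0$ has zero imbalance and distortion at most $\kappa$. \qed

\end{document}
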